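# Distributed Kernel Principal Component Analysis in One Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Principal Component Analysis (KPCA) is often needed on data that is spread over many machines. For points in $\mathbb R^d$ held by $s$ servers, Balcan, Liang, Song, Woodruff and Xie compute a $(1+\epsilon)$-approximate rank-$k$ subspace for polynomial kernels using four rounds and $\tilde O(sdk/\epsilon+sk^2/\epsilon^3)$ words. Our main result is that one round and $O(sdk/\epsilon+sk^2/\epsilon^2)$ words suffice, for every positive semidefinite kernel.

Like the earlier algorithm, ours uses a random sketch shared by the servers. We also determine the cost of doing without randomness. For every kernel there is a deterministic one-round protocol with $O(sdk/\epsilon^{4/3}+sk^2/\epsilon^{8/3})$ words, whereas coresets give a leading term of $sdk/\epsilon^2$. The exponent $4/3$ is optimal: in high dimension, such protocols need $\Omega(sdk/\epsilon^{4/3})$ bits for the polynomial kernel of any fixed degree at least two.

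## 1 Introduction

KPCA finds a low-dimensional subspace close to the images of the data in a kernel feature space. When the data is distributed, both the volume of communication and the number of rounds matter. Each additional round makes every server wait for the others and then return to its data.

Linear PCA needs no interaction. Each server sends its top $O(k/\epsilon)$ scaled singular vectors, and the center combines them [Feldman et al., 2013; Balcan et al., 2014]. With a kernel, however, one local singular vector can depend on all the local points. Balcan et al. [2016] identify this obstacle and avoid it interactively: the servers agree on a common set of landmark points and then report their data relative to those landmarks.

In this paper, we show that the servers do not have to agree on landmarks. Each chooses its own and sends one message, and the center's reply is the answer. The protocol applies to all kernels and communicates less than the four-round one.

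### 1.1 Overview of Main Results

Server $i\in[s]$ holds a finite list $A^i$ of points in $\mathbb R^d$, and $A$ is the concatenation of these lists. The kernel is $\kappa(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi$ maps into a Hilbert space $\mathcal H$. The polynomial kernel of degree $q$ has $\phi(x)=x^{\otimes q}$.

**Definition 1** A matrix $L$ with at most $k$ orthonormal columns in $\mathcal H$ is a *rank-$k$ $(1+\epsilon)$-approximate subspace* if
$$\|\phi(A)-LL^\top\phi(A)\|_F^2\le(1+\epsilon)\|\phi(A)-[\phi(A)]_k\|_F^2,$$
where $[\cdot]_k$ denotes the best rank-$k$ approximation.

Using unsquared norms changes $\epsilon\in(0,1)$ by a constant factor, and padding $L$ to $k$ columns cannot increase its error.

In a *round*, all servers send a message to the center simultaneously, and the center replies to each. At the end, all servers must hold the same subspace. As in Balcan et al. [2016], a word holds one real number and a shared random sketch is not charged.

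**Theorem 2** For every kernel there is a one-round protocol with shared randomness that outputs a rank-$k$ $(1+\epsilon)$-approximate subspace with probability at least $0.9$ and communicates
$$O\left(\frac{sdk}{\epsilon}+\frac{sk^2}{\epsilon^2}\right)$$
words. The output lies in the span of the features of $O(k/\epsilon)$ data points.

The constants are absolute and no logarithms are hidden. The only points sent are data points, so $d$ can be replaced by the largest number of nonzero coordinates in one of them. For polynomial kernels, the sketch is the construction used by Balcan et al. [2016], and the running time is polynomial for fixed degree. For a general kernel, the shared randomness consists of Gaussian processes, and we claim only the communication bound.

**Theorem 3** For every kernel there is a deterministic one-round protocol that outputs a rank-$k$ $(1+\epsilon)$-approximate subspace and communicates
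$$O\left(\frac{sdk}{\epsilon^{4/3}}+\frac{sk^2}{\epsilon^{8/3}}\right)$$
words. For the polynomial kernel of fixed degree $q$, a variant runs in polynomial time and communicates $O_q\big(sdk/\epsilon^{4/3}+s(k/\epsilon^{4/3})^{q+1}\big)$ words.

The general protocol includes a local search over the domain of the kernel, whose running time we do not bound.

**Theorem 4** For every $q\ge2$ there are $c_q,\epsilon_q>0$ with the following property. Let $s\ge2$, $k\ge1$, $\epsilon\le\epsilon_q$ and $d\ge c_qk\epsilon^{-4/3}\log(k/\epsilon)$. Every deterministic one-round protocol that outputs a rank-$k$ $(1+\epsilon)$-approximate subspace for the degree-$q$ polynomial kernel sends $\Omega_q(sdk/\epsilon^{4/3})$ bits in the worst case. This holds however the subspace is represented.

In this range of $d$, Theorems 3 and 4 match in $s,d,k$ and $\epsilon$, up to the length of a word (see Section 4.5). A second round removes the extra cost.

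**Corollary 5** For every kernel, a deterministic two-round protocol achieves the approximation and communication bounds of Theorem 2.

| Protocol | Kernels | Rounds | Randomness | Words per server |
|---|---|---|---|---|
| Balcan et al. [2016] | polynomial | 4 | shared | $\tilde O(dk/\epsilon+k^2/\epsilon^3)$ |
| Ridge sampling (Section 1.3) | all | 2 | private | $\tilde O(dk/\epsilon+k^2/\epsilon^2)$ |
| Coresets (Section 1.3) | all | 1 | none | $O(dk/\epsilon^2)$ |
| **Theorem 2** | all | 1 | shared | $O(dk/\epsilon+k^2/\epsilon^2)$ |
| **Theorem 3** | all | 1 | none | $O(dk/\epsilon^{4/3}+k^2/\epsilon^{8/3})$ |
| **Theorem 4** | degree $q\ge2$ | 1 | none | $\Omega_q(dk/\epsilon^{4/3})$ bits |

### 1.2 Overview of Main Techniques

Each server selects $O(m)$ landmarks, which split its covariance operator into blocks. The block inside the span of the landmarks is sent exactly, and the block outside is small enough to discard. The difficulty is the cross term.

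We show that an error in the cross term matters only on a *critical band*: the global eigenvectors whose eigenvalues are comparable to the $(k+1)$-st eigenvalue $\mu$. If $\mu$ is large, the band has low dimension. If $\mu$ is small, the cross term is small on the band. No server knows the band, so its message must work for an unknown one.

An oblivious sketch with $O(m)$ rows does this with relative error $O(k/m)$. A deterministic server instead looks for *probes*, which are points that another server might hold and on whose span the cross term is large. It transmits the cross term on those points. This gives one error bound that decreases with $\mu$ and another that increases with $\mu$. They meet at $(k/m)^{3/4}$, which explains the exponent $4/3$. The lower bound uses an instance at this meeting point.

### 1.3 Related Work

The closest work is Balcan et al. [2016]. We quote the bound in its final version, which is stated there with the average sparsity in place of $d$. That version also treats shift-invariant kernels, with an additional additive error. Boutsidis et al. [2016] give optimal bounds for distributed linear PCA and study distributed column selection.

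Two other lines of work yield baselines. Ridge leverage sampling finds $\tilde O(k/\epsilon)$ landmarks for any kernel [Musco and Musco, 2017], and such landmark sets can be merged [Calandriello et al., 2017]. Collecting projected covariances in a second round gives the second row of the table. Corollary 5 is a deterministic version of this combination. Projection-cost preserving subsets of $O(k/\epsilon^2)$ columns [Cohen et al., 2015] can be computed from kernel values and merged, which gives the third row.

Streaming KPCA with random features has additive error [Ghashami et al., 2016]. The one-shot method of He et al. [2020] concerns data partitioned by coordinates. We know of no earlier one-round relative-error protocol for KPCA with a leading term below $sdk/\epsilon^2$.

Several of our ingredients are borrowed. Landmark selection rests on Batson et al. [2012] and Cohen et al. [2016]. Controlling the Frobenius tail at the same time follows Boutsidis et al. [2014] and Cohen et al. [2015], and local selection followed by central selection appears in Boutsidis et al. [2016]. Our perturbation argument starts from an identity of Reiß and Wahl [2020]. Sketching only a residual is the idea behind Hutch++ [Meyer et al., 2021]. The probe search is an energy decrement argument in the style of Frieze and Kannan [1999].

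## 2 Review of Techniques

### 2.1 Notations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. All projectors are orthogonal. In the analysis, an infinite-dimensional $\mathcal H$ may be replaced by the span of the finitely many features that occur.

Let $\Phi_i=\phi(A^i)$, $\Phi=[\Phi_1,\dots,\Phi_s]$, $C_i=\Phi_i\Phi_i^\top$ and $C=\sum_iC_i$. For a projector $P$, put $\mathrm{cost}(P)=\|(I-P)\Phi\|_F^2$. Let $\mathrm{OPT}$ be the least cost at rank at most $k$, and let $\mathrm{ex}(P)=\mathrm{cost}(P)-\mathrm{OPT}$ be the excess cost. Define $\mathrm{OPT}_i$ in the same way from $\Phi_i$. Evaluating the global optimum on each server shows that $\sum_i\mathrm{OPT}_i\le\mathrm{OPT}$.

The protocols have an integer parameter $m\ge k$. We set
$$\delta=k/m,\qquad \tau=\mathrm{OPT}/m,\qquad \tau_i=\mathrm{OPT}_i/m.$$

For a finite point set $Y$, let $P_Y$ project onto the span of $\phi(Y)$, and let $B_Y$ be the Gram–Schmidt basis of this span. Anyone who knows $Y$ can compute $B_Y^\top\phi(x)$ from kernel values. An operator between the spans of two known sets of $O(m)$ points can therefore be sent in $O(m^2)$ words.

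### 2.2 Subspace Embeddings

For $p\ge1$, write $\nu_p(M)=\|M\|^2+\|M\|_F^2/p$. In the next two facts, $\gamma,\beta\in(0,1/2)$ and the matrices $M,M'$ are fixed.

**Fact 1** [Cohen et al., 2016] If $S$ has independent $N(0,1/t)$ entries and $t\ge c(p+\log(1/\beta))/\gamma^2$ rows, for an absolute constant $c$, then with probability at least $1-\beta$,
$$\|M^\top(I-S^\top S)M'\|^2\le\gamma^2\nu_p(M)\nu_p(M').$$

**Fact 2** [Avron et al., 2014] A degree-$q$ TensorSketch $T$ satisfies $\mathbb E\,T^\top T=I$. If it has at least $(2+3^q)/(\gamma^2\beta)$ rows, then with probability at least $1-\beta$,
$$\|M^\top(I-T^\top T)M'\|_F\le\gamma\|M\|_F\|M'\|_F.$$

**Lemma 6** For every kernel, shared randomness provides a linear map $S$ with $O(m)$ rows such that every party can evaluate $S\phi(x)$ from $x$. For any fixed $M,M'$ with columns in the span of the data features and any $1\le p\le m$, with probability at least $0.95$,
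$$\|M^\top(I-S^\top S)M'\|^2=O(p/m)\,\nu_p(M)\nu_p(M').$$

**Proof** Take $t=O(m)$ independent centered Gaussian processes $g_1,\dots,g_t$ with covariance $\kappa$, and put $S\phi(x)=t^{-1/2}(g_l(x))_{l\le t}$. On the span of any fixed finite set of features, this almost surely extends to a linear map. In an orthonormal basis its entries are independent $N(0,1/t)$. Apply Fact 1 with $\gamma=\frac13\sqrt{p/m}$.

For polynomial kernels we may instead take $S=S_0T$, where $T$ is a TensorSketch with $O(3^qm^2)$ rows and $S_0$ is Gaussian. Apply Fact 2 with $\gamma=1/(3m)$ to $(M,M')$, $(M,M)$ and $(M',M')$. The first application bounds the error due to $T$ as required. The others give $\|TM\|^2\le\nu_p(M)$ and $\|TM'\|^2\le\nu_p(M')$. Markov's inequality for the Frobenius norms then gives $\nu_p(TM)=O(\nu_p(M))$, and likewise for $M'$. Apply Fact 1 to $(TM,TM')$ and use the triangle inequality. Each of these six events can be given failure probability at most $1/120$. ∎

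### 2.3 Landmark Selection

**Fact 3** [Cohen et al., 2016] Let $M$ have columns $z_j$, and let $p\ge1$ and $\gamma\in(0,1/2)$. A deterministic polynomial-time algorithm finds weights $w_j\ge0$, of which $O(p/\gamma^2)$ are nonzero, such that $\|\sum_jw_jz_jz_j^\top-MM^\top\|\le\gamma\,\nu_p(M)$.

**Lemma 7** Let $F$ have columns $f_j\in\mathcal H$, and put $K=FF^\top$ and $\omega=\|F-[F]_k\|_F^2$. From $F^\top F$ one can compute, deterministically and in polynomial time, weights $w_j\ge0$ supported on $O(m)$ columns with the following properties. Let $\hat K=\sum_jw_jf_jf_j^\top$, and let $Q$ project onto the orthogonal complement of the selected columns. Then

- (a) $K\preceq2\hat K+(\omega/m)I$;
- (b) $\operatorname{tr}((I-P)\hat K)\le9\operatorname{tr}((I-P)K)$ for every projector $P$ of rank at most $k$;
- (c) $\|QF\|^2\le\omega/m$ and $\|QF\|_F^2\le2\omega$.

**Proof** Let $\lambda=\omega/m$, let $P_0$ project onto the top $k$ eigenvectors of $K$, and let $r_j=(I-P_0)f_j$. Put
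$$z_j=\big((K+\lambda I)^{-1/2}f_j,\ \|r_j\|/\sqrt\omega\big).$$
If $\omega=0$, use the pseudoinverse and omit the last coordinate. The matrix $M=[z_j]$ has $\|M\|^2\le2$ and $\|M\|_F^2\le k+m+1\le3m$. Apply Fact 3 with $p=3m$ and $\gamma=1/6$. The two diagonal blocks give
$$-\tfrac12(K+\lambda I)\preceq\hat K-K\preceq\tfrac12(K+\lambda I),\qquad \sum_jw_j\|r_j\|^2\le\tfrac32\omega.$$
This proves (a). For (b), split $f_j=P_0f_j+r_j$ and use $P_0KP_0\preceq K$:
$$\operatorname{tr}((I-P)\hat K)\le2\operatorname{tr}((I-P)P_0\hat KP_0)+3\omega\le3\operatorname{tr}((I-P)K)+3k\lambda+3\omega.$$
Now $k\lambda\le\omega\le\operatorname{tr}((I-P)K)$, so (b) follows.

Since $Q\hat K=0$, part (a) gives $\|QF\|^2\le\lambda$. Each singular value of $QF$ is also at most the corresponding one of $F$, so $\|QF\|_F^2\le k\lambda+\omega\le2\omega$. ∎

## 3 Algorithm

Let $Y_i$ be the points selected by Lemma 7 from $\Phi_i$. Put $P_i=P_{Y_i}$ and $\Psi_i=(I-P_i)\Phi_i$. Then
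$$C_i=P_iC_iP_i+X_i+X_i^\top+\Psi_i\Psi_i^\top,\qquad X_i=(\Phi_i-\Psi_i)\Psi_i^\top.\tag{1}$$
By Lemma 7(c), the matrix $\Psi=[\Psi_1,\dots,\Psi_s]$ satisfies
$$\|\Psi\|^2\le\sum_i\|\Psi_i\|^2\le\sum_i\tau_i\le\tau,\qquad\|\Psi\|_F^2\le2\,\mathrm{OPT}.\tag{2}$$

Both one-round protocols follow Algorithm 1. They approximate the cross term by $\tilde X_i=X_i(I-\Gamma_i)$ and differ in the operator $\Gamma_i$.

**Algorithm 1** One-Round Kernel PCA

1. Each server $i$ sends $Y_i$, the weights of its points, $P_iC_iP_i$, and a description of $\tilde X_i$ from Algorithm 2 or 3.
2. The center applies Lemma 7 to all the received vectors $\sqrt{w_y}\,\phi(y)$, obtaining a set $Y$ of $O(m)$ points.
3. The center sets $\tilde C=\sum_i(P_iC_iP_i+\tilde X_i+\tilde X_i^\top)$. It finds a rank-$k$ projector $\hat P\preceq P_Y$ maximizing $\operatorname{tr}(\tilde C\hat P)$, by diagonalizing $B_Y^\top\tilde CB_Y$. If $P_Y$ has rank at most $k$, it takes $\hat P=P_Y$.
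4. The center sends every server $Y$ and the coordinates in $B_Y$ of an orthonormal basis $L$ of the range of $\hat P$.

**Algorithm 2** Sketched Cross Term

1. Send $SX_i^\top B_{Y_i}$, where $S$ is the shared sketch of Lemma 6.

Since $X_i=P_iX_i$, this message determines $\tilde X_i=X_iS^\top S$. Thus $\Gamma_i=I-S^\top S$. The center evaluates $SB_Y$ itself.

**Algorithm 3** Probed Cross Term

1. If $\mathrm{OPT}_i=0$, then $\Psi_i=0$; take $\Gamma_i=I$ and stop.
2. Set $R_i=(C_i+(\mathrm{OPT}_i/k)I)^{1/2}$, $M_i=R_i^{-1}\Phi_i\Psi_i^\top$, $\theta_i=2k\tau_i/m$ and $\Gamma_i=I$.
3. While some finite set $Z$ in the domain of the kernel has $\|M_i\Gamma_iP_Z\|_F^2>\theta_i|Z|$, replace $\Gamma_i$ by $\Gamma_i(I-P_Z)$.
4. Send the union $Z_i$ of the sets used, and $B_{Y_i}^\top X_i(I-\Gamma_i)B_{Z_i}$.

Lemma 11 shows that $|Z_i|\le m$. With either subroutine, Algorithm 1 therefore communicates $O(sdm+sm^2)$ words.

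## 4 Analysis

### 4.1 Merging Landmarks: Proof of Corollary 5

**Lemma 8** Some projector $P'\preceq P_Y$ of rank at most $k$ has $\mathrm{ex}(P')\le19k\tau$.

**Proof** Let $\hat C$ be the covariance of the weighted vectors received by the center. Summing Lemma 7(a) over the servers gives $C\preceq2\hat C+\tau I$. Summing Lemma 7(b) at the global optimum shows that these vectors have optimal rank-$k$ cost at most $9\,\mathrm{OPT}$. Lemma 7(c), applied at the center, now gives
$$\|(I-P_Y)\Phi\|^2\le2\cdot9\tau+\tau=19\tau.$$
If $V$ holds the top $k$ right singular vectors of $\Phi$, then
$$\|\Phi-P_Y\Phi VV^\top\|_F^2=\mathrm{OPT}+\|(I-P_Y)\Phi V\|_F^2\le\mathrm{OPT}+19k\tau.$$
Let $P'$ project onto the column space of $P_Y\Phi V$. ∎

For Corollary 5, take $m=\lceil19k/\epsilon\rceil$. In the first round, the servers send their weighted landmarks and receive $Y$. In the second, they send $B_Y^\top C_iB_Y$ and receive the best subspace of rank at most $k$ inside the span of $\phi(Y)$. ∎

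Lemma 8 also proves that Algorithm 1 is correct when $P_Y$ has rank at most $k$. From now on, assume that its rank exceeds $k$. Then $\mathrm{OPT}>0$, and we may enlarge $P'$ to rank exactly $k$.

### 4.2 Reduction to the Critical Band

Let $P^*$ project onto the top $k$ eigenvectors of $C$, and let $\mu>0$ be the $(k+1)$-st eigenvalue. Let $G$ be the spectral projector of $C$ for the interval $[\max(\mu/2,\tau),\,2\mu]$, which may be empty. Write $g$ for its rank. The eigenvalues after the $k$-th sum to $\mathrm{OPT}$, so
$$g\le k+\min(m,\,2\,\mathrm{OPT}/\mu),\qquad\|G\Phi\|^2\le2\mu,\qquad G\preceq2C/\mu.\tag{3}$$

For a rank-$k$ projector $P$, write $\Delta=P-P^*$ and $\Delta_G=G\Delta G$. The rank of $\Delta$ is at most $2k$. Also $\|\Delta\|_F^2=2\operatorname{tr}(P^*(I-P))$ and $\mu P^*\preceq C$. Hence
$$\|\Delta\|_F^2\le2k,\qquad\|\Delta\|_*\le\sqrt{2k}\,\|\Delta\|_F,\qquad\mu\|\Delta\|_F^2\le2\,\mathrm{cost}(P).\tag{4}$$

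**Lemma 9** Every rank-$k$ projector $P$ satisfies $\|(\Delta-\Delta_G)\Phi\|_F^2\le6\,\mathrm{ex}(P)+12k\tau$.

**Proof** Let $D=|C-\mu I|$. It commutes with $P^*$, and $C-\mu I=D(2P^*-I)$. Since $\operatorname{tr}\Delta=0$,
$$\mathrm{ex}(P)=\operatorname{tr}((C-\mu I)(P^*-P))=\operatorname{tr}(D(P^*+P-2P^*P))=\operatorname{tr}(\Delta D\Delta).$$
This is the identity of Reiß and Wahl [2020, Lemma 2.6].

Let $\bar G=I-G$. An eigenvalue $\lambda$ outside the band satisfies $\lambda<\mu/2$, or $\lambda>2\mu$, or $\mu/2\le\lambda<\tau$. In each case $\lambda+\mu\le3(|\lambda-\mu|+\tau)$. Thus $\bar G(C+\mu I)\preceq3(D+\tau I)$.

We have $\Delta-\Delta_G=\Delta\bar G+\bar G\Delta G$ and $\bar GCG=0$. Therefore
$$\begin{aligned}\|(\Delta-\Delta_G)\Phi\|_F^2&=\|\Delta\bar G\Phi\|_F^2+\|\bar G\Delta G\Phi\|_F^2\\&\le\operatorname{tr}(\Delta\bar GC\Delta)+2\mu\operatorname{tr}(\Delta\bar G\Delta)\\&\le6\operatorname{tr}(\Delta(D+\tau I)\Delta).\end{aligned}$$
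The identity above and (4) finish the proof. ∎

Let $\Pi$ project onto the sum of the ranges of $P_Y$, $P^*$ and $G$. Its rank is $O(m)$. Define
$$N=\Pi\,[\Gamma_1^\top\Psi_1,\dots,\Gamma_s^\top\Psi_s],\qquad b(P)=\operatorname{tr}(\Phi N^\top\Delta_G).$$
The quantity $b(P)$ is the cross-term error on the band. The next lemma reduces correctness to two properties.

- **P1** (Small noise): $\|N\|^2=O(\tau)$.
- **P2** (Accuracy on the band): $|b(P)|\le\eta\,\mathrm{cost}(P)$ for every rank-$k$ projector $P$.

**Lemma 10** If P1 and P2 hold with $\eta\le1/8$, then $\mathrm{ex}(\hat P)=O(\delta+\eta)\,\mathrm{OPT}$.

**Proof** Let $P\preceq P_Y$ have rank $k$. Then $\Delta=\Pi\Delta$, so (1) gives
$$\operatorname{tr}((C-\tilde C)\Delta)=\operatorname{tr}\big((\Psi\Psi^\top-2\Psi N^\top)\Delta\big)+2\operatorname{tr}\big(N^\top(\Delta-\Delta_G)\Phi\big)+2b(P).$$
The first term is $O(k\tau)$ in absolute value, by (2), (4) and P1. The matrix $\Delta-\Delta_G$ has rank at most $4k$. By Lemma 9 and the AM–GM inequality, the second term is at most
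$$2\|N\|\sqrt{4k\,(6\,\mathrm{ex}(P)+12k\tau)}\le\tfrac14\mathrm{ex}(P)+O(k\tau)$$
in absolute value. By P2, the third is at most $\frac14\mathrm{ex}(P)+2\eta\,\mathrm{OPT}$. Hence
$$|\operatorname{tr}((C-\tilde C)(P-P^*))|\le\tfrac12\mathrm{ex}(P)+O(\delta+\eta)\,\mathrm{OPT}.\tag{5}$$

By the choice of $\hat P$,
$$\mathrm{ex}(\hat P)-\mathrm{ex}(P')=\operatorname{tr}(C(P'-\hat P))\le\operatorname{tr}((C-\tilde C)(P'-\hat P)).$$
Applying (5) to both $P'$ and $\hat P$ gives $\mathrm{ex}(\hat P)\le3\,\mathrm{ex}(P')+O(\delta+\eta)\,\mathrm{OPT}$. Now use Lemma 8. ∎

### 4.3 Sketching the Cross Term: Proof of Theorem 2

Here $N=\Pi(I-S^\top S)\Psi$. Landmark selection is deterministic, so $\Pi$, $G$ and $\Psi$ do not depend on $S$.

Apply Lemma 6 to $(\Pi,\Psi)$ with $p=m$. Since $\nu_m(\Pi)=O(1)$ and $\nu_m(\Psi)\le3\tau$, we obtain P1.

If $g=0$, then $b(P)=0$. Otherwise apply Lemma 6 to $(\Psi\Phi^\top G,\,G)$ with $p=\min(g,m)$, which is at least $g/2$ by (3). Both matrices have rank at most $g$, and their squared norms are at most $2\mu\tau$ and $1$. Thus
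$$\|G\Phi N^\top G\|^2=O(g\mu\tau/m).$$
By (3) and (4), every rank-$k$ projector satisfies
$$g\mu\|\Delta\|_F^2\le(k\mu+2\,\mathrm{OPT})\|\Delta\|_F^2\le6k\,\mathrm{cost}(P).$$
Consequently, for all such $P$ at once,
$$b(P)^2\le\|G\Phi N^\top G\|^2\cdot2k\|\Delta\|_F^2=O(k^2\tau/m)\,\mathrm{cost}(P)=O(\delta^2)\,\mathrm{cost}(P)^2.$$
This is P2 with $\eta=O(\delta)$. Both applications of Lemma 6 succeed with probability at least $0.9$. Take $m=\lceil ck/\epsilon\rceil$ for a large constant $c$ and apply Lemma 10. ∎

### 4.4 Probing the Cross Term: Proof of Theorem 3

Servers with $\mathrm{OPT}_i=0$ contribute nothing to $N$, so we omit them below. For the others,
$$\|M_i\|_F^2\le\|R_i^{-1}\Phi_i\|_F^2\,\|\Psi_i\|^2\le2k\tau_i=m\theta_i.\tag{6}$$
Here the top $k$ eigenvalues of $C_i$ contribute at most $k$ to $\|R_i^{-1}\Phi_i\|_F^2$, and so do the remaining ones together.

**Lemma 11** Algorithm 3 stops with $|Z_i|\le m$, and its message determines $\tilde X_i$. Moreover,
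$$\|\Gamma_i\|\le1,\qquad\|M_i\Gamma_iP_Z\|_F^2\le\theta_i|Z|\quad\text{for every finite set }Z.\tag{7}$$

**Proof** A step with set $Z$ lowers $\|M_i\Gamma_i\|_F^2$ by more than $\theta_i|Z|$. By (6), the sizes of the sets used sum to at most $m$. The same step adds $\Gamma_iP_Z$ to $I-\Gamma_i$. At the end, therefore, $I-\Gamma_i=(I-\Gamma_i)P_{Z_i}$ and $\tilde X_i=P_i\tilde X_iP_{Z_i}$. Finally, $\Gamma_i$ is a product of projectors, and the second part of (7) is the stopping condition. ∎

The band need not be spanned by the features of a few points. The next lemma shows that (7) controls it nevertheless.

**Lemma 12** If (7) holds, then $\|M_i\Gamma_iG\|_F^2=O\big(\theta_i(k+\mathrm{OPT}/\mu)\big)$.

**Proof** Write $T=M_i\Gamma_i$, $\theta=\theta_i$ and $f(Z)=\|TP_Z\|_F^2$. Lemma 7, applied to $\Phi$ with parameter $k$ in place of $m$, gives a set $Z_0$ of $O(k)$ data points with $\|(I-P_{Z_0})\Phi\|_F^2\le2\,\mathrm{OPT}$.

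Among the sets with $Z_0\subseteq Z\subseteq A$, choose one maximizing $f(Z)-2\theta|Z|$. Comparison with $Z_0$, together with (7), gives
$$-2\theta|Z_0|\le f(Z)-2\theta|Z|\le-f(Z).$$
Hence $f(Z)=O(\theta k)$.

For a data point $x$, let $\rho_x=(I-P_Z)\phi(x)$. If $\rho_x\ne0$, adding $x$ to $Z$ increases $f$ by $\|T\rho_x\|^2/\|\rho_x\|^2$. By maximality, this increase is at most $2\theta$. Summing over the data,
$$\|T(I-P_Z)\Phi\|_F^2\le2\theta\|(I-P_Z)\Phi\|_F^2\le4\theta\,\mathrm{OPT}.$$
Since $G\preceq2C/\mu$,
$$\|TG\|_F^2\le2f(Z)+2\|T(I-P_Z)G\|_F^2\le O(\theta k)+16\,\theta\,\mathrm{OPT}/\mu.\qquad∎$$

We now prove the theorem. Property P1 follows from (2) and $\|\Gamma_i\|\le1$. For P2, put $\alpha=k\mu/\mathrm{OPT}$. We bound $b(P)$ in two ways.

First, by (3) and (4),
$$b(P)^2\le\|G\Phi\|^2\|N\|^2\|\Delta\|_*^2\le8k^2\mu\tau=8\alpha\delta\,\mathrm{OPT}^2.\tag{8}$$

Second, $b(P)=\sum_i\operatorname{tr}\big((\Delta_GR_i)(M_i\Gamma_iG)\big)$. By (3) and (4),
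$$\sum_i\|\Delta_GR_i\|_F^2\le(2\mu+\mathrm{OPT}/k)\|\Delta\|_F^2\le6\,\mathrm{cost}(P).$$
Also $\sum_i\theta_i\le2\delta^2\,\mathrm{OPT}/k$. The Cauchy–Schwarz inequality and Lemma 12 give
$$b(P)^2=O\big(\delta^2(1+1/\alpha)\big)\,\mathrm{cost}(P)^2.\tag{9}$$

Use (8) if $\alpha\le\sqrt\delta$ and (9) otherwise. In both cases P2 holds with $\eta=O(\delta^{3/4})$. Taking $m=\lceil ck/\epsilon^{4/3}\rceil$ in Lemma 10 proves the first statement.

**Polynomial kernels.** The error analysis used only (7), which we now obtain without a search. Define the positive semidefinite $d\times d$ matrix $\Sigma$ by
$$z^\top\Sigma z=\|M_i(z\otimes I^{\otimes(q-1)})\|_F^2.$$
The rows of $M_i$ are symmetric tensors, so placing $z$ in any other factor gives the same matrix. By (6), $\operatorname{tr}\Sigma\le m\theta_i$. Let $W$ project onto the top $\min(d,q^2m)$ eigenvectors of $\Sigma$. Then $\|(I-W)\Sigma(I-W)\|\le\theta_i/q^2$. Take the projector
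$$\Gamma_i=I-W^{\otimes q}=\sum_{l=1}^qW^{\otimes(l-1)}\otimes(I-W)\otimes I^{\otimes(q-l)}.$$

Given $Z$, let $J$ project onto its linear span in $\mathbb R^d$. Applying $J$ in the $l$-th tensor factor fixes the range of $P_Z$. The $l$-th summand of $M_i\Gamma_iP_Z$ therefore has squared Frobenius norm at most
$$\operatorname{tr}\big(J(I-W)\Sigma(I-W)\big)\le\theta_i|Z|/q^2.$$
The triangle inequality gives (7).

The server sends a basis of the range of $W$ and the $O_q(m^{q+1})$ coordinates of $\tilde X_i=X_iW^{\otimes q}$. For fixed $q$, all steps take polynomial time. ∎

### 4.5 Precision

The deterministic protocols do not use real numbers to hide information. Their coefficient matrices are written in orthonormal bases, so a relative error $\xi$ in each entry changes the center's estimate by $O(\xi\operatorname{tr}C)$ in norm. The same error in the reply changes the cost by $O(\xi\sqrt k\operatorname{tr}C)$. Both effects are absorbed when $\xi=O(\tau/\operatorname{tr}C)$. The landmark weights matter only up to a constant factor.

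Thus, with points sent exactly, $O(\log(m\operatorname{tr}C/\mathrm{OPT}))$ significant bits per coefficient suffice. The pairs of instances in the next section have $\operatorname{tr}C/\mathrm{OPT}=O(1)$.

## 5 Lower Bound: Proof of Theorem 4

We construct many inputs such that any two can be told apart by a suitable input at a second server. Constants in this section may depend on $q$.

Let $r$ be the largest square of an even integer satisfying
$$16(2^q+3)\,\epsilon\,r^{3/2}<1.\tag{10}$$
For small $\epsilon_q$, the number $r=\Theta(\epsilon^{-2/3})$ exceeds any constant we need. Put $h=kr^2$ and $d_0=d-kr-k$. Reserve standard basis vectors $u_1,\dots,u_{kr},z_1,\dots,z_k$, and identify the remaining coordinates with $\mathbb R^{d_0}$. For large $c_q$, we have $d_0\ge d/2$, and $d_0$ is at least a large constant times $h\log h$.

### 5.1 The Hard Instances

**Lemma 13** There is a family $\mathcal F\subseteq\{\pm d_0^{-1/2}\}^{d_0\times h}$ of size $2^{\Omega(dh)}$ such that:

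- (a) every $E\in\mathcal F$ has $\|E\|^2\le2$, and its distinct columns have squared inner product at most $1/h$;
- (b) distinct $E,E'\in\mathcal F$ satisfy $\|E'^\top E\|_F^2\le h/512$.

**Proof** A random $d_0\times h$ sign matrix has norm at most $\sqrt{d_0}+O(\sqrt h)$ with probability at least $3/4$ [Vershynin, 2012, Theorem 5.39]. By Hoeffding's inequality, a given pair of normalized columns violates (a) with probability at most $2e^{-d_0/(2h)}$. So at least half of all the matrices satisfy (a).

Fix such an $E'$. For a random sign vector $\sigma$ and a standard Gaussian $\zeta\in\mathbb R^h$,
$$\mathbb E\,e^{\|E'^\top\sigma\|^2/8}=\mathbb E\,e^{\langle E'\zeta,\sigma\rangle/2}\le\mathbb E\,e^{\|E'\zeta\|^2/8}\le\mathbb E\,e^{\|\zeta\|^2/4}=2^{h/2}.$$
By Markov's inequality, a random $E$ violates (b) against $E'$ with probability at most $2^{h^2/2}e^{-hd_0/4096}=2^{-\Omega(dh)}$. Choose the family greedily. ∎

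Index the columns of $E$ as $e_{aj}$, with $a\in[kr]$ and $j\in[r]$. Let $A(E)$ consist of the $h$ points $u_a+e_{aj}$.

Fix distinct $E,E'\in\mathcal F$. By averaging in Lemma 13(b), some set $J\subseteq[kr]$ of size $k$ has
$$\sum_{a\in J}\sum_j\|E'^\top e_{aj}\|^2\le kr/512.\tag{11}$$
Put $t=r+\sqrt r/2$ and $\gamma=\sqrt r/4$. Let the list $B$ contain $r$ copies of each $e_{aj}$ with $a\in J$, and $t$ copies of each $z_l$.

Let $Q$ project onto the span of the vectors $z_l^{\otimes q}$. The covariances of $A(E)\cup B$ and $A(E')\cup B$ are
$$C=K+tQ,\qquad C'=K'+tQ,$$
where $K$ and $K'$ come from the points other than the $z_l$. In particular, $KQ=K'Q=0$.

### 5.2 Separating the Spectra

**Lemma 14** The operator $K$ has at least $k$ eigenvalues that are at least $t+\gamma$. The operator $K'$ has at most $k/2$ eigenvalues above $t-\gamma$.

**Proof** Define matrices by their columns:
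$$U=[u_a^{\otimes q}]_a,\qquad H=[e_{aj}^{\otimes q}]_{a\in J,\,j},\qquad\Xi=[(u_a+e_{aj})^{\otimes q}-u_a^{\otimes q}]_{a,j}.$$
Define $\Xi'$ in the same way from $E'$. The columns of $U$ are orthonormal and orthogonal to those of $H$, $\Xi$ and $\Xi'$.

Since $q\ge2$, Lemma 13(a) and Gershgorin's theorem give $\|H^\top H-I\|\le kr/h=1/r$.

Expanding the tensor power writes $\Xi$ as a sum of $2^q-1$ matrices with mutually orthogonal ranges. The Gram matrix of each is the entrywise product of $E^\top E$ with a positive semidefinite matrix of unit diagonal. By the Schur product theorem, it has norm at most $2$. Thus $\|\Xi\|^2\le2^{q+1}$, and likewise for $\Xi'$.

Let $V\in\mathbb R^{h\times kr}$ have entries $V_{(a,j),a'}=\mathbf 1[a=a']/\sqrt r$. Its columns are orthonormal, and $\phi(A(E))=\sqrt r\,UV^\top+\Xi$. Hence
$$v^\top Kv=r\|U^\top v\|^2+r\|H^\top v\|^2+2\sqrt r\,\langle U^\top v,V^\top\Xi^\top v\rangle+\|\Xi^\top v\|^2.\tag{12}$$
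The same formula holds for $K'$ with $\Xi'$ in place of $\Xi$.

*The operator $K$.* Let $x\in\mathbb R^{kr}$ be supported on $J$, with $\|x\|^2=1/2$. Then $y=Vx$ is supported on $J\times[r]$, so we can form $v=Ux+Hy$. We have $\langle\Xi y,v\rangle=\|Hy\|^2\ge(1-1/r)/2$. By (12),
$$v^\top Kv\ge\frac r2+\frac r2\Big(1-\frac1r\Big)^2+\sqrt r\Big(1-\frac1r\Big)\ge r+\sqrt r-2.$$
Also $\|v\|^2\le1+1/(2r)$. The Rayleigh quotient is therefore at least $r+\sqrt r-3\ge t+\gamma$ on a $k$-dimensional subspace.

*The operator $K'$.* For each column of $H$,
$$\|V^\top\Xi'^\top e_{aj}^{\otimes q}\|^2=\frac1r\sum_{a'}\Big(\sum_l\langle e'_{a'l},e_{aj}\rangle^q\Big)^2\le\frac1r\|E'^\top e_{aj}\|^4\le\frac2r\|E'^\top e_{aj}\|^2,$$
where we again used $q\ge2$. Let $\Pi_H$ project onto the range of $H$, and put $F=V^\top\Xi'^\top\Pi_H$. Since $H^\top H\succeq I/2$, inequality (11) gives $\|F\|_F^2\le k/128$. So $F$ has at most $k/2$ singular values above $1/8$.

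Let $v$ be a unit vector orthogonal to the corresponding right singular vectors. Write $v=Ux+y+w$, where $y=\Pi_Hv$ and $w$ is orthogonal to the ranges of $U$ and $H$. Then $\|Fy\|\le\|y\|/8$, and (12) gives
$$\begin{aligned}v^\top K'v&\le r+1-r\|w\|^2+\frac{\sqrt r}{4}\|x\|\|y\|+2\sqrt r\,\|\Xi'\|\|w\|+\|\Xi'\|^2\\&\le r+1+\frac{\sqrt r}8+2\|\Xi'\|^2.\end{aligned}$$
For large $r$, this is at most $r+\sqrt r/4=t-\gamma$. The min–max principle finishes the proof. ∎

### 5.3 Completing the Proof

Write $\mathrm{top}(\cdot)$ for the sum of the $k$ largest eigenvalues. Lemma 14 implies
$$\mathrm{top}(C+\gamma Q)=\mathrm{top}(C),\qquad\mathrm{top}(C'-\gamma Q)\le\mathrm{top}(C')-\gamma k/2.$$
The inequality holds because at least $k/2$ of the top $k$ eigenvectors of $C'-\gamma Q$ can be chosen in the range of $Q$. Both shifted operators are positive semidefinite. Hence every projector $P$ of rank at most $k$ satisfies
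$$\mathrm{top}(C)-\operatorname{tr}(PC)\ge\gamma\operatorname{tr}(PQ),\qquad\mathrm{top}(C')-\operatorname{tr}(PC')\ge\gamma\big(k/2-\operatorname{tr}(PQ)\big).$$

The left sides are the excess costs of $P$ on the two instances, and their sum is at least $k\sqrt r/8$. Each covariance has trace at most $(2^q+3)kr^2$. If $P$ were $(1+\epsilon)$-approximate on both instances, we would have $k\sqrt r/8\le2\epsilon(2^q+3)kr^2$, contradicting (10).

Now suppose some server sends the same message on $A(E)$ and $A(E')$. Give $B$ to a second server and only zero vectors to the rest. We may pad all lists with zero vectors to a common length. The second server has the same input and receives the same reply on both instances. It therefore outputs the same subspace, which is wrong on at least one of them.

Every server thus has at least $|\mathcal F|$ distinct messages, and one of these has $\Omega(dh)$ bits. A message depends only on its sender's input, so we can give all servers such inputs simultaneously. The total is $\Omega(sdh)=\Omega_q(sdk/\epsilon^{4/3})$ bits. ∎

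## 6 Conclusion

Relative-error distributed KPCA can be solved in one round for every kernel, with $O(k/\epsilon)$ points and $O(k^2/\epsilon^2)$ further words per server. Without randomness, the leading term in high dimension becomes $sdk/\epsilon^{4/3}$, which is optimal up to the word length already for the quadratic kernel. We have not shown that the terms independent of $d$ are optimal. It also remains open whether deterministic probing can be made efficient beyond polynomial kernels.
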